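# Sparsity of Scenario Lattices in Markovian Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Scenario lattices are a standard discretization of Markovian multi-stage stochastic programs. For a nondegenerate process in $\mathbb R^d$, stability bounds based on the Fortet-Mourier or the nested distance certify an accuracy $\varepsilon$ only if the number of arcs is at least of order $\varepsilon^{-2d}$. This paper determines how many arcs are actually needed if one lattice is to approximate the optimal values of all problems with an $m$-dimensional resource state and normalized, locally Lipschitz value functions. We fix the horizon and assume that the transition kernels are Lipschitz in the Fortet-Mourier sense, that a moment condition holds, and that two consecutive states have a density bounded below on a cube. For convex problems the answer is, up to constant factors,

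$$\varepsilon^{-d}\cdot\operatorname{median}\Big\{\big(\varepsilon^{-2}\log\tfrac1\varepsilon\big)^{d/(d+2)},\ \varepsilon^{-m/2},\ \varepsilon^{-d}\Big\}.$$

Without convexity, $m/2$ is replaced by $m$. Dense lattices are therefore of optimal size for convex problems exactly when $m\ge 2d$. A stratified sampling algorithm attains the optimal order, and the policies computed on its lattice lose only $O(\varepsilon)$ out of sample.

## 1. Introduction

A multi-stage stochastic program driven by a Markov process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ in $\mathbb R^d$ is often solved by replacing $\boldsymbol\xi$ with a finite Markov chain, called a *scenario lattice* (e.g., Bally and Pagès 2003, Löhndorf and Shapiro 2019). The number of nodes determines how many value functions have to be computed. The number of arcs determines the memory taken by the lattice and the cost of forming conditional expectations in every backward sweep.

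Existing stability theory judges a discretization by its conditional distributions. For scenario trees this leads to the nested distance (Pflug and Pichler 2012), whose bounds Pflug and Pichler (2026) use to choose branching numbers. For lattices, Kiszka and Wozabal (2022) propose a related distance, and Wasserstein bounds for Markov decision processes appear in Dufour and Prieto-Rumeau (2012) and Saldi et al. (2017). Our starting point is Wozabal (2023), who bounds the error by the expected Fortet-Mourier distances between true and approximate transitions. His bound covers all problems with locally Lipschitz value functions at once, so that one lattice serves many problems. To make it smaller than $\varepsilon$, however, one needs about $\varepsilon^{-d}$ nodes per stage with about $\varepsilon^{-d}$ successors each.

We ask whether these arcs are necessary. Wozabal (2023) separates the *environmental state* $\xi_t$ from the *resource state* $x_t$, and observes that the latter usually has a low dimension $m$. His bound does not use this dimension. We show that it decides how sparse a lattice can be.

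Sparse approximations are known in other settings. Random meshes (Rust 1997, Broadie and Glasserman 2004) and sampled transition matrices (Azar et al. 2013, Sidford et al. 2018) are accurate with high probability for a problem that is fixed before sampling. Cosentino et al. (2021) approximate diffusions by sparse chains that match local moments as the time step vanishes. We are not aware of a result on the least number of arcs that serves a whole class of problems.

We borrow three ideas. The first is the rate $D^{-1/2-1/d}$ for integrating one Lipschitz function with $D$ stratified samples, together with its lower bound by randomly signed bumps (Bakhvalov 1959, Haber 1966). The second comes from the theory of samplers (Zuckerman 1997): one sparse bipartite graph can average every function well at most of its vertices. The third is chaining (Dudley 1967).

Our contributions are the following. The horizon is fixed, and value functions satisfy the normalization (2) below.

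1. Under a continuity and a moment condition on the kernels, we construct one lattice with $O(\varepsilon^{-d})$ nodes and $O(\varepsilon^{-d}D(\varepsilon))$ arcs that is $O(\varepsilon)$-accurate for all problems in the class. Here
$$D(\varepsilon)=\min\Big\{\varepsilon^{-d},\ \max\Big\{\varepsilon^{-\kappa},\ \big(\varepsilon^{-2}\log\tfrac1\varepsilon\big)^{d/(d+2)}\Big\}\Big\},\tag{1}$$
with $\kappa=m/2$ for convex problems and $\kappa=m$ in general. The process may be unbounded and the constraints may be random.

2. Rounding to the nodes of this lattice yields $O(\varepsilon)$-optimal policies for the true process.

3. For every such process that is also nondegenerate on some cube, both counts are optimal up to constant factors. For convex problems, the key step is a problem whose optimal decision follows a space-filling curve.

4. For these processes and $\kappa<d$, neither the Fortet-Mourier bound nor the nested distance can certify the accuracy of a lattice of optimal size.

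Section 2 defines the problem classes and bounds their metric entropy. Section 3 constructs the lattices, and Section 4 proves the lower bounds. Section 5 discusses an example and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\langle\xi\rangle=\max(1,\|\xi\|)$, $[n]=\{1,\dots,n\}$, $\mu f=\int f\,d\mu$, and $\ell=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line. They depend only on $d,m,T,p,\xi_1$ and the data in Assumptions 1 and 2, never on $\varepsilon$, the problem, or the lattice. Throughout, $\varepsilon>0$ is sufficiently small.

## 2. Problem Definition and Basic Facts about Value Functions

Section 2.1 introduces problems and lattices, and Section 2.2 states our assumptions on the process. Section 2.3 measures the size of the set of possible value functions.

### 2.1. Markovian Problems and Scenario Lattices

Let $d,m\ge1$, $T\ge3$, and $X=[0,1]^m$. The process starts at a deterministic point $\xi_1$. Its kernel $P_{t,\xi}$, the law of $\boldsymbol\xi_{t+1}$ given $\boldsymbol\xi_t=\xi$, is defined for all $\xi\in\mathbb R^d$.

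A *problem* consists of an initial state $x_0\in X$, continuous profits $\Pi_t(x,y,\xi)$, and nonempty compact feasible sets $\mathcal X_t(x,\xi)\subseteq X$ that depend continuously on $(x,\xi)$. Here $x$ and $y$ are the incoming and outgoing resource states. All other decisions within a stage are maximized out in $\Pi_t$ and do not count towards $m$. The value functions are

$$V_t(x,\xi)=\max_{y\in\mathcal X_t(x,\xi)}\big\{\Pi_t(x,y,\xi)+\mathcal V_t(y,\xi)\big\},\qquad \mathcal V_t(y,\xi)=P_{t,\xi}V_{t+1}(y,\cdot),\qquad \mathcal V_T\equiv0 .$$

A *lattice* consists of finite node sets $\mathcal N_t\subset\mathbb R^d$ with $\mathcal N_1=\{\xi_1\}$ and, for every $n\in\mathcal N_t$ with $t<T$, a probability measure $\tilde P_{t,n}$ on $\mathcal N_{t+1}$. An *arc* is a transition with positive probability. We write $q_t$ for the law of the lattice process in stage $t$, and $\tilde V_t,\tilde{\mathcal V}_t$ for the value functions with $\tilde P$ in place of $P$.

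Fix $p\ge1$ and put $\rho(\xi,\xi')=\max(1,\|\xi\|,\|\xi'\|)^{p-1}\|\xi-\xi'\|$. The Fortet-Mourier distance $d^p_{FM}(\mu,\nu)$ is the supremum of $\mu f-\nu f$ over all $f$ with $|f(\xi)-f(\xi')|\le\rho(\xi,\xi')$. Let $\mathcal F$ be the set of functions $V:X\times\mathbb R^d\to\mathbb R$ with

$$|V(x,\xi)|\le\langle\xi\rangle^p,\quad |V(x,\xi)-V(x',\xi)|\le\langle\xi\rangle^p\|x-x'\|,\quad |V(x,\xi)-V(x,\xi')|\le\rho(\xi,\xi').\tag{2}$$

The last inequality is the local Lipschitz condition of Wozabal (2023). The constant one in (2) is a normalization, since scaling the profits scales all values and errors alike.

**Definition 1.** A problem is *regular* if $V_t\in\mathcal F$ for all $t\in[T]$. The class of regular problems is $\mathcal P_{\rm lip}$. The subclass $\mathcal P_{\rm cvx}$ contains those for which every $\Pi_t(\cdot,\cdot,\xi)$ is concave and every $\mathcal X_t(\cdot,\xi)$ has a convex graph. A lattice is *$\varepsilon$-accurate* for a class if $|V_1(x_0,\xi_1)-\tilde V_1(x_0,\xi_1)|\le\varepsilon$ for every problem in it.

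We treat both classes together and write $\mathcal P$ for either of them.

- For $\mathcal P_{\rm lip}$, we set $\kappa=m$ and $\mathcal G=\mathcal F$.
- For $\mathcal P_{\rm cvx}$, we set $\kappa=m/2$, and $\mathcal G$ consists of the functions in $\mathcal F$ that are concave in $x$.

Partial maximization and integration preserve concavity, so in both cases $V_t\in\mathcal G$ for all problems in $\mathcal P$.

### 2.2. Assumptions on Conditional Distributions

The first assumption is in force throughout. Its first half is the continuity condition of Wozabal (2023).

**Assumption 1.** *There are $\Lambda\ge1$ and $r>p$ such that, for all $t,\xi,\xi'$,*
$$d^p_{FM}(P_{t,\xi},P_{t,\xi'})\le\Lambda\rho(\xi,\xi'),\qquad P_{t,\xi}\langle\cdot\rangle^r\le\Lambda\langle\xi\rangle^r .$$

The second assumption is used only for the lower bounds.

**Assumption 2.** *There are a stage $s\in\{2,\dots,T-1\}$, cubes $Q,Q'\subset\mathbb R^d$ of positive volume, and $\gamma>0$ such that $\mathbb P(\boldsymbol\xi_s\in B)\ge\gamma\operatorname{vol}(B)$ and $P_{s,\xi}(B')\ge\gamma\operatorname{vol}(B')$ for all $\xi\in Q$ and all Borel sets $B\subseteq Q$, $B'\subseteq Q'$.*

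The following variant of Theorem 3 in Wozabal (2023) provides regular problems.

**Lemma 1.** *Let the feasible sets be independent of $\xi$ and $M$-Lipschitz in $x$ in the Hausdorff distance. Let the profits satisfy (2) with $(x,y)$ in place of $x$. Then $V_t\in L\mathcal F$ for all $t$, where $L$ depends only on $M,\Lambda,T$.*

*Proof.* Suppose $V_{t+1}\in L'\mathcal F$. Jensen's inequality gives $P_{t,\xi}\langle\cdot\rangle^p\le\Lambda\langle\xi\rangle^p$, so $\mathcal V_t\in\Lambda L'\mathcal F$ by Assumption 1. Maximizing over $\mathcal X_t(x)$ preserves the first and third bounds in (2), and costs at most a factor $1+M$ in the second. Hence $V_t\in(1+M)(1+\Lambda L')\mathcal F$, and backward induction applies. □

We call a regular problem *elementary* if $\mathcal X_t\equiv X$ and its profits satisfy the condition of Lemma 1.

### 2.3. Covering the Value Functions

To handle unbounded processes, we use partitions that become coarser away from the origin. On the shell $S_k=\{\xi:2^k\le\langle\xi\rangle<2^{k+1}\}$, $k\ge0$, set $\omega=2^{kr}$. Then $\omega\le\langle\cdot\rangle^r\le2^r\omega$.

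For $u\in(0,1]$, call $S_k$ *inner* if $u2^{k(r-p)}\le1$ and *outer* otherwise. The partition $\mathcal B_u$ cuts each inner shell by a grid of cubes of side $u2^{k(1+r-p)}$ and leaves each outer shell uncut. A rounding map $R_u$ sends each cell of an inner shell to one of its points, and all outer shells to $0$.

**Lemma 2.** *The inner shells contain at most $Cu^{-d}$ cells, and $\omega\circ R_u\le\omega$. If $\xi,\xi'$ lie in the same cell of $\mathcal B_u$, then*
$$\rho(\xi,\xi')+\rho(\xi,R_u\xi)\le Cu\,\omega(\xi).$$

*Proof.* An inner shell $S_k$ has at most $C(u2^{k(r-p)})^{-d}$ cells, and these numbers sum to at most $Cu^{-d}$. Within such a cell, $\rho\le C2^{k(p-1)}u2^{k(1+r-p)}=Cu2^{kr}$. On an outer shell, both terms are at most $C2^{kp}\le Cu2^{kr}$. Finally, $R_u\xi$ lies in the shell of $\xi$ or in $S_0$. □

We use two classical entropy bounds. The $1$-Lipschitz functions $X\to[-1,1]$ can be covered by $\exp(C\delta^{-m})$ balls of radius $\delta$ in the supremum norm (Kolmogorov and Tikhomirov 1959). For the concave ones, $\exp(C\delta^{-m/2})$ balls suffice (Bronshtein 1976). Write $\|V\|_\omega=\sup_{x,\xi}|V(x,\xi)|/\omega(\xi)$.

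**Lemma 3.** *For $\delta\in(0,1]$, the set $\mathcal G$ contains a $\delta$-net for $\|\cdot\|_\omega$ with at most $\exp(C\delta^{-d-\kappa})$ elements.*

*Proof.* The map $R_\delta$ takes at most $C\delta^{-d}$ values $z$. For each of them, approximate $V(\cdot,z)/\langle z\rangle^p$ within $\delta$ by one of $\exp(C\delta^{-\kappa})$ functions $v_z$. With $z=R_\delta\xi$, Lemma 2 gives
$$|V(x,\xi)-\langle z\rangle^pv_z(x)|\le\rho(\xi,z)+\delta\langle z\rangle^p\le C\delta\,\omega(\xi).$$
Thus $\exp(C\delta^{-d-\kappa})$ balls of radius $C\delta$ cover $\mathcal G$. Move their centers into $\mathcal G$ and rescale $\delta$. □

## 3. Building Sparse Scenario Lattices

Section 3.1 describes the construction. Section 3.2 bounds its error for all value functions simultaneously, and Section 3.3 draws the consequences for optimal values and policies.

### 3.1. A Stratified Sampling Algorithm

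Put $N=\varepsilon^{-d}$, $D=D(\varepsilon)$, and $h=D^{-1/d}\in[\varepsilon,1]$. Nodes are placed at the fine scale $\varepsilon$, while transitions are stratified at the coarser scale $h$.

Choose $R=R_\varepsilon$ with $R\xi_1=\xi_1$, and let $\mathcal N_t=R(\mathbb R^d)$ for $t\ge2$. A *stratum* is a cell of $\mathcal B_h$ that contains a node. The nodes occupy at most $C\ell$ shells, so there are at most $Ch^{-d}+C\ell\le CD$ strata. Let $\bar P_{t,n}$ be the image of $P_{t,n}$ under $R$, and let $\mu_t$ be the law of $R\boldsymbol\xi_t$.

**Algorithm 1.** Set $\lambda_1=\mu_1$. For $t=1,\dots,T-1$:

1. For $n\in\mathcal N_t$, set $w_n=\lambda_t(n)\omega(n)$ and $D_n=D(1+Nw_n)$.
2. For each $n\in\mathcal N_t$ and each stratum $B$ with $\bar P_{t,n}(B)>0$, draw
$$k_{nB}=\left\lceil D_n\,\frac{\bar P_{t,n}(\omega\mathbb 1_B)}{\bar P_{t,n}\omega}\right\rceil$$
nodes from $\bar P_{t,n}(\cdot\,|B)$, with all draws independent. Each draw contributes the mass $\bar P_{t,n}(B)/k_{nB}$ to $\tilde P_{t,n}$.
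3. Set $\lambda_{t+1}=\mu_{t+1}+\sum_n\lambda_t(n)\tilde P_{t,n}$.

The measure $\lambda_t$ records how much a node matters to the lattice process and to the rounded true process.

**Lemma 4.** *For every outcome of Algorithm 1, the lattice has at most $CN$ nodes and $CND$ arcs, and*
$$\tilde P_{t,n}\omega=\bar P_{t,n}\omega\le P_{t,n}\omega\le C\omega(n),\qquad\sum_{n\in\mathcal N_t}w_n\le C.\tag{3}$$

*Proof.* The measures $\tilde P_{t,n}$ and $\bar P_{t,n}$ give each stratum the same mass, and $\omega$ is constant on strata. Together with Lemma 2 and Assumption 1, this proves the first part of (3). It follows that $\lambda_{t+1}\omega\le\mathbb E\,\omega(\boldsymbol\xi_{t+1})+C\lambda_t\omega$, which gives the second part by induction.

The node count follows from Lemma 2. Node $n$ makes at most $D_n+CD$ draws, and these numbers sum to at most $CND$. □

### 3.2. A Uniform Bound on the Sampling Error

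Fix $t$ and condition on the draws of earlier stages, which determine $\lambda_t$. Define the seminorm
$$\Gamma(U)=\sum_{n\in\mathcal N_t}\lambda_t(n)\sup_{x\in X}\big|(\tilde P_{t,n}-\bar P_{t,n})U(x,\cdot)\big| .$$
In a Fortet-Mourier bound, every node may choose its own worst test function. In $\Gamma$, all nodes share the function $U$ and choose only $x$. This difference is the source of the savings.

Say that $U$ has *oscillation $\delta$* if $|U(x,\zeta)-U(x,\zeta')|\le\delta\omega(\zeta)$ for all $x$ and all $\zeta,\zeta'$ in a common stratum. By Lemma 2, every $V\in\mathcal F$ has oscillation $Ch$. Since the masses of the strata are exact, (3) gives
$$\Gamma(U)\le C\|U\|_\omega,\qquad\Gamma(V)\le Ch\quad\text{for }V\in\mathcal F.\tag{4}$$

We also need the bounded differences inequality (McDiarmid 1989). If a function of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then it exceeds its mean by more than $(z\sum_ic_i^2/2)^{1/2}$ with probability at most $e^{-z}$.

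**Lemma 5.** *Let $U\in2\mathcal F$ have oscillation $\delta\ge\varepsilon$, and let $z>0$. With probability at least $1-e^{-z}$,*
$$\Gamma(U)\le C\delta\left(\sqrt{\frac\ell D}+\sqrt{\frac z{ND}}\right).$$

*Proof.* Let $\zeta_{ni}$ be the draws at node $n$ and $\alpha_{ni}$ their masses. The numbers $\beta_{ni}=\alpha_{ni}\omega(\zeta_{ni})$ are deterministic. They sum over $i$ to $\bar P_{t,n}\omega$, and each is at most $\bar P_{t,n}\omega/D_n$. Therefore
$$\sum_i\beta_{ni}^2\le C\omega(n)^2/D_n.\tag{5}$$

For fixed $x$, we have
$$(\tilde P_{t,n}-\bar P_{t,n})U(x,\cdot)=\sum_i\alpha_{ni}\big(U(x,\zeta_{ni})-\mathbb E\,U(x,\zeta_{ni})\big).$$
The summands are independent and centered, and range over intervals of length at most $\delta\beta_{ni}$. By Hoeffding's lemma and (5), the sum is subgaussian with variance proxy $C\delta^2\omega(n)^2/D$.

Take a grid in $X$ with mesh at most $\varepsilon^{d+1}$ and at most $e^{C\ell}$ points. The expected maximum of the absolute value of the sum over this grid is at most $C\delta\omega(n)\sqrt{\ell/D}$. By (2) and (3), passing from the grid to $X$ adds at most $C\varepsilon^{d+1}\omega(n)\le C\delta\omega(n)/\sqrt D$. Summing over $n$ yields $\mathbb E\,\Gamma(U)\le C\delta\sqrt{\ell/D}$.

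Changing one draw changes $\Gamma(U)$ by at most $\lambda_t(n)\delta\beta_{ni}$. By (5), $D_n\ge NDw_n$, and (3), the squares of these numbers sum to at most
$$C\delta^2\sum_n\frac{w_n^2}{D_n}\le\frac{C\delta^2}{ND}.$$
The bounded differences inequality completes the proof. □

**Theorem 1.** *Under Assumption 1, with probability at least $1-Te^{-N}$, the lattice of Algorithm 1 satisfies*
$$\sum_{n\in\mathcal N_t}\lambda_t(n)\sup_{x\in X}\big|(\tilde P_{t,n}-P_{t,n})V(x,\cdot)\big|\le C\varepsilon\qquad\forall V\in\mathcal G,\ \forall t\in[T-1].\tag{6}$$

*Proof.* By Lemma 2 and (3), replacing $P_{t,n}$ with $\bar P_{t,n}$ changes the left side of (6) by at most $C\varepsilon$. It thus suffices to show, for fixed $t$, that $\sup_{V\in\mathcal G}\Gamma(V)\le C\varepsilon$ with conditional probability at least $1-e^{-N}$.

If $\kappa\ge d$, then $h=\varepsilon$ and this follows from (4). Now let $\kappa<d$, so that
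$$D\ge\varepsilon^{-\kappa},\qquad h\sqrt{\ell/D}\le\varepsilon.\tag{7}$$

Put $\delta_j=2^{-j}h$, and let $J$ be the first index with $\delta_J\le\varepsilon$. For $V\in\mathcal G$, let $V^j$ be a nearest element of the $\delta_j$-net of Lemma 3. Define $U^0=V^0$ and $U^j=V^j-V^{j-1}$ for $j\in[J]$. By (4),
$$\Gamma(V)\le C\varepsilon+\sum_{j=0}^J\Gamma(U^j).$$

Each $U^j$ lies in $2\mathcal F$ and has oscillation $C\delta_j$. For $j=0$ this holds because $\delta_0=h$, and for $j\ge1$ because $\|U^j\|_\omega\le3\delta_j$. As $V$ varies, $U^j$ takes at most $\exp(C_1\delta_j^{-d-\kappa})$ values for some constant $C_1$.

Apply Lemma 5 to each of these values with $z=C_1\delta_j^{-d-\kappa}+N+j+1$. Outside an event of probability $\sum_je^{-N-j-1}\le e^{-N}$, all $V\in\mathcal G$ satisfy
$$\Gamma(V)\le C\varepsilon+Ch\sqrt{\ell/D}+\frac C{\sqrt{ND}}\sum_{j=0}^J\delta_j^{\,1-(d+\kappa)/2}.$$
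The second term is at most $C\varepsilon$ by (7). For the third, there are two cases.

- If $d\ge2$, then $d+\kappa>2$ and the geometric sum is dominated by $j=J$. The term is at most $C\varepsilon(\varepsilon^{-\kappa}/D)^{1/2}\le C\varepsilon$.
- If $d=1$, then $\kappa=1/2$ and the sum is dominated by $j=0$. The term is at most $C\varepsilon^{1/2}D^{-3/4}\le C\varepsilon$, because $D\ge\varepsilon^{-2/3}$. □

### 3.3. Optimal Values and Out-of-sample Profits

Property (6) does not refer to any particular problem. The problem may therefore be chosen after the lattice has been drawn.

To use the lattice solution on the true process, we round to a lattice node as in Terça and Wozabal (2021) and Wozabal (2023), with $R$ as the rounding map. Starting from $\hat x_0=x_0$, we select measurably
$$\hat x_t\in\arg\max\big\{\Pi_t(\hat x_{t-1},y,\boldsymbol\xi_t)+\tilde{\mathcal V}_t(y,R\boldsymbol\xi_t):y\in\mathcal X_t(\hat x_{t-1},\boldsymbol\xi_t)\big\}.\tag{8}$$

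**Theorem 2.** *Under Assumption 1, every outcome of Algorithm 1 that satisfies (6) is $C\varepsilon$-accurate for $\mathcal P$. Moreover, for every problem in $\mathcal P$, the policy (8) satisfies*
$$\mathbb E\sum_{t=1}^T\Pi_t(\hat x_{t-1},\hat x_t,\boldsymbol\xi_t)\ge V_1(x_0,\xi_1)-C\varepsilon .$$

*Proof.* For $n\in\mathcal N_t$, put
$$e_t(n)=\sup_y|\tilde{\mathcal V}_t(y,n)-\mathcal V_t(y,n)|,\qquad\Delta_t(n)=\sup_y|(\tilde P_{t,n}-P_{t,n})V_{t+1}(y,\cdot)| .$$
The problems defining $V_t(x,n)$ and $\tilde V_t(x,n)$ have the same feasible set, so their values differ by at most $e_t(n)$. Consequently,
$$e_T=0,\qquad e_t(n)\le\Delta_t(n)+\tilde P_{t,n}e_{t+1}.\tag{9}$$
By Step 3 of the algorithm, $\lambda_te_t\le\lambda_t\Delta_t+\lambda_{t+1}e_{t+1}$. Now (6) gives $\lambda_te_t\le C\varepsilon$ for all $t$. The case $t=1$ is the first claim.

By the Markov property and telescoping, the expected loss of the policy equals
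$$\sum_{t=1}^T\mathbb E\big[V_t(\hat x_{t-1},\boldsymbol\xi_t)-\Pi_t(\hat x_{t-1},\hat x_t,\boldsymbol\xi_t)-\mathcal V_t(\hat x_t,\boldsymbol\xi_t)\big].$$
By (8) and Assumption 1, the bracket is at most
$$2\sup_y|\mathcal V_t(y,\boldsymbol\xi_t)-\tilde{\mathcal V}_t(y,R\boldsymbol\xi_t)|\le2\Lambda\rho(\boldsymbol\xi_t,R\boldsymbol\xi_t)+2e_t(R\boldsymbol\xi_t).$$
The first term has mean at most $C\varepsilon$ by Lemma 2. So does the second, since $\mu_t\le\lambda_t$. □

## 4. Lower Bounds on the Size of Lattices

In this section, both assumptions hold and the lattice is arbitrary. We bound its number of nodes in Section 4.1 and its number of arcs in Sections 4.2 and 4.3. Section 4.4 combines the results.

Let $A$ be the number of arcs from stage $s$ to stage $s+1$. Abbreviate $q=q_s$, $P_\xi=P_{s,\xi}$, and $\tilde P_n=\tilde P_{s,n}$.

Given $U,W\in C\mathcal G$, the *test problem* $(U,W)$ has $\mathcal X_t\equiv X$, the profits $\Pi_s(x,y,\xi)=U(y,\xi)$ and $\Pi_{s+1}(x,y,\xi)=W(x,\xi)$, and no other profits. Its true and lattice values are
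$$v=\mathbb E\max_y\big\{U(y,\boldsymbol\xi_s)+P_{\boldsymbol\xi_s}W(y,\cdot)\big\},\qquad\tilde v=\sum_nq(n)\max_y\big\{U(y,n)+\tilde P_nW(y,\cdot)\big\}.$$
By Lemma 1, division by a constant turns it into an elementary problem in $\mathcal P$. A lattice that is $\varepsilon$-accurate for these problems therefore has $|v-\tilde v|\le C\varepsilon$.

### 4.1. The Number of Nodes

**Lemma 6.** *There is $c_0>0$ with the following property. If the lattice is $\varepsilon$-accurate for the elementary problems in $\mathcal P$, then $q(Q\setminus H)\ge c_0$ for every set $H$ of at most $c_0\varepsilon^{-d}$ nodes. In particular, $|\mathcal N_s|>c_0\varepsilon^{-d}$.*

*Proof.* For $u\le1$, take $W=0$ and
$$U(y,\xi)=\min\{u,\operatorname{dist}(\xi,H\cup(\mathbb R^d\setminus Q))\}.$$
Then $|v-\tilde v|\le C_1\varepsilon$ with $C_1$ independent of $u$ and $H$, and $\tilde v\le u\,q(Q\setminus H)$.

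If $u$ is small and $|H|(2u)^d\le\operatorname{vol}(Q)/4$, then $U=u$ on at least a quarter of $Q$, so $v\ge\gamma u\operatorname{vol}(Q)/4$. The choice $u=8C_1\varepsilon/(\gamma\operatorname{vol}(Q))$ gives $q(Q\setminus H)\ge\gamma\operatorname{vol}(Q)/8$. □

### 4.2. Arcs Required by the Environmental State

The next proof converts Bakhvalov's integration error into an error in the optimal value. A maximization in stage $s$ prevents the errors at different nodes from cancelling.

We use the following fact about independent uniform signs $\sigma_{ij}$ (see Orabona and Pál 2015). There are absolute constants $c,C$ such that, for $J\ge7$ and $2\le K\le e^{J/3}$,
$$\mathbb E\max_{i\in[K]}\sum_{j\in[J]}\sigma_{ij}\ge c\sqrt{J\log K}-C\sqrt J.\tag{10}$$

**Lemma 7.**

1. *If the lattice is $\varepsilon$-accurate for the elementary problems in $\mathcal P$, then $A\ge c\,\varepsilon^{-d-2d/(d+2)}$.*
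2. *If it is $\varepsilon$-accurate for $\mathcal P$, then $A\ge c\,\varepsilon^{-d}(\varepsilon^{-2}\ell)^{d/(d+2)}$.*

*Proof.* Put $b=A\varepsilon^d/c_0$. At most $c_0\varepsilon^{-d}$ nodes in stage $s$ have more than $b$ successors. Call a node *light* if it lies in $Q$ and has at most $b$ successors. By Lemma 6, the light nodes have probability at least $c_0$. In particular, $b\ge1$.

Cut $Q'$ into $\lceil(2b)^{1/d}\rceil^d$ congruent cubes $Q_j$, whose side $\eta$ is of order $b^{-1/d}$. Set
$$\phi_j(\zeta)=\operatorname{dist}(\zeta,\mathbb R^d\setminus Q_j),\qquad a_{nj}=(\tilde P_n-P_n)\phi_j .$$
For a light node $n$, at least $b$ of these cubes have no successor of $n$ in their interior. For them, Assumption 2 gives
$$|a_{nj}|=P_n\phi_j\ge c\eta^{d+1}\ge c\,b^{-1-1/d}.\tag{11}$$
For any signs $\sigma_j$, the function $f=\sum_j\sigma_j\phi_j$ is $1$-Lipschitz and bounded by $\eta$.

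To prove 1., let $y_1$ denote the first coordinate of $y$, and take
$$W(y,\zeta)=y_1f(\zeta),\qquad U(y,\xi)=-y_1P_\xi f .$$
Both functions belong to $C\mathcal G$ by Assumption 1. We have $v=0$ and $\tilde v=\sum_nq(n)(\sum_j\sigma_ja_{nj})^+$. For random signs, Khintchine's inequality and (11) give $\mathbb E\tilde v\ge c\,b^{-1/2-1/d}$. Since $\tilde v\le C\varepsilon$ for all signs, we obtain $b\ge c\varepsilon^{-2d/(d+2)}$, as claimed.

To prove 2., put $K=\lceil\eta^{-1/2}\rceil$. By 1., we have $\eta\le1$ and $c\ell\le\log K\le b/3$. Let $f_i=\sum_j\sigma_{ij}\phi_j$ for $i\in[K]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and support in $(-\frac12,\frac12)$, and define
$$W(y,\zeta)=\sum_{i\in[K]}\psi(Ky_1-i)f_i(\zeta)-C_2y_1^2 .$$
The first two derivatives of the sum in $y_1$ are bounded by $CK^2\eta\le C$. For a suitable constant $C_2$, the function $W$ is thus concave in $y$ and belongs to $C\mathcal G$.

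For each $n\in\mathcal N_s$, let $i(n)$ maximize $\sum_j\sigma_{ij}a_{nj}$. Choose a continuous map $g:\mathbb R^d\to X$ whose first coordinate at each node $n$ is $i(n)/K$. Keep $W$ as the profit in stage $s+1$, and in stage $s$ use
$$\mathcal X_s(x,\xi)=\{g(\xi)\},\qquad\Pi_s(x,y,\xi)=-P_\xi W(g(\xi),\cdot).$$
This problem is convex, with $V_{s+1}=W$ and $V_t=0$ for all other $t$. After division by a constant, it lies in $\mathcal P_{\rm cvx}$. Its true value is zero, so its lattice value satisfies
$$\sum_nq(n)\max_{i\in[K]}\sum_j\sigma_{ij}a_{nj}\le C\varepsilon .$$

Now average over the signs. The mean of each maximum is nonnegative. It is also convex and even in every $a_{nj}$, hence nondecreasing in $|a_{nj}|$. For light nodes we may therefore keep only $\lceil b\rceil$ coefficients and reduce them to the bound in (11). Then (10) gives $c\,b^{-1/2-1/d}\sqrt\ell\le C\varepsilon$, which is the claim. □

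### 4.3. Arcs Required by the Resource State

Next, we let the resource state remember part of $\boldsymbol\xi_s$, and we reward transitions that the lattice does not contain. A convex problem can be made to store any Hölder-$\frac12$ function of $\boldsymbol\xi_s$, and such a function can fill up to $2d$ dimensions. We use the Hilbert curve $[0,1]\to[0,1]^2$, which is Hölder-$\frac12$ and maps the uniform distribution to the uniform distribution (see Sagan 1994).

**Lemma 8.** *Every lattice has an error of at least $cA^{-1/(d+\min(\kappa,d))}$ on some elementary problem in $\mathcal P$.*

*Proof.* Let $\theta=2$ for $\mathcal P_{\rm cvx}$ and $\theta=1$ for $\mathcal P_{\rm lip}$. Put $k=\min(m,\theta d)$, so that $k/\theta=\min(\kappa,d)$.

Define $g:\mathbb R^d\to X$ as follows. Project onto the closure of $Q$ and rescale it to $[0,1]^d$. If $\theta=2$, apply the Hilbert curve to each coordinate. Keep the first $k$ coordinates and pad with zeros. Then, for all $\xi,\xi'\in\mathbb R^d$, $y\in X$, and $u>0$,
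$$\|g(\xi)-g(\xi')\|^\theta\le C_3\|\xi-\xi'\|,\qquad\operatorname{vol}\{\xi\in Q:\|g(\xi)-y\|^\theta<u\}\le Cu^{k/\theta}.\tag{12}$$

For $u\in(0,1]$, define
$$\varphi(y,\zeta)=\min\Big\{u,\ \min_{(n,n')}\big(\|y-g(n)\|^\theta+\|\zeta-n'\|\big)\Big\},$$
where $(n,n')$ runs over the $A$ arcs. We claim that there are $U,W\in C\mathcal G$ with
$$U(y,\xi)+W(y,\zeta)\le\varphi(y,\zeta)-\|y-g(\xi)\|^\theta,\quad\text{with equality for }y=g(\xi).\tag{13}$$

For $\theta=1$, take $W=\varphi$ and $U=-\|y-g(\xi)\|$. For $\theta=2$, take
$$W(y,\zeta)=\varphi(y,\zeta)-\|y\|^2,\qquad U(y,\xi)=\inf_{\xi'\in\mathbb R^d}\big\{\|y\|^2-\|y-g(\xi')\|^2+C_3\|\xi-\xi'\|\big\}.$$
Both are infima of functions that are concave and $2\sqrt m$-Lipschitz in $y$, and $\max(1,C_3)$-Lipschitz in the second argument. Both are bounded in absolute value by $m+1$. Hence they belong to $C\mathcal G$.

Choosing $\xi'=\xi$ gives the inequality in (13). For $y=g(\xi)$, the first part of (12) shows that this choice attains the infimum. This proves the claim.

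Along any arc $(n,n')$, we have $\varphi(y,n')\le\|y-g(n)\|^\theta$ for all $y$. Thus (13) gives $\tilde v\le0$.

In the true problem, choose $y=g(\boldsymbol\xi_s)$. By (12), the pairs $(\xi,\zeta)\in Q\times Q'$ with $\varphi(g(\xi),\zeta)<u$ have volume at most $CAu^{d+k/\theta}$. Since $\varphi\ge0$, Assumption 2 yields
$$v\ge\mathbb E\,\varphi(g(\boldsymbol\xi_s),\boldsymbol\xi_{s+1})\ge\gamma^2u\big(\operatorname{vol}(Q\times Q')-CAu^{d+k/\theta}\big).$$
Taking $u=cA^{-1/(d+k/\theta)}$ with a small constant $c$ finishes the proof. □

### 4.4. The Optimal Size of a Lattice

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $\mathcal P=\mathcal P_{\rm cvx}$ with $\kappa=m/2$, or $\mathcal P=\mathcal P_{\rm lip}$ with $\kappa=m$, and define $D(\varepsilon)$ by (1). For all sufficiently small $\varepsilon$:*

1. *Some lattice with at most $C\varepsilon^{-d}$ nodes and $C\varepsilon^{-d}D(\varepsilon)$ arcs is $\varepsilon$-accurate for $\mathcal P$.*
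2. *Every lattice that is $\varepsilon$-accurate for $\mathcal P$ has at least $c\varepsilon^{-d}$ nodes and $c\varepsilon^{-d}D(\varepsilon)$ arcs.*
3. *If accuracy is required only for the elementary problems in $\mathcal P$, then 2. still holds with the logarithm deleted from (1).*

*Proof.* Apply Lemma 4 and Theorems 1 and 2 with $\varepsilon/C$ in place of $\varepsilon$. This changes $N$ and $D$ by constant factors and proves 1.

Lemma 8 gives $A\ge c\varepsilon^{-d-\min(\kappa,d)}$. For small $\varepsilon$, we have
$$D(\varepsilon)=\max\big\{\varepsilon^{-\min(\kappa,d)},\ (\varepsilon^{-2}\ell)^{d/(d+2)}\big\}.$$
Together with Lemmas 6 and 7, this proves 2. and 3. □

**Remark 1.** For convex problems, an average out-degree of $O(\varepsilon^{-\max(2,m/2)})$ always suffices. The exponent in the number of nodes grows with $d$, but the exponent in the branching stays bounded.

**Remark 2.** In $\mathcal P_{\rm lip}$, elementary problems already force the logarithm: combine the function $W$ of Lemma 7.2 with $U(y,\xi)=-P_\xi W(y,\cdot)$. In $\mathcal P_{\rm cvx}$, our proof of the logarithm uses a constraint that varies rapidly with $\xi$. For elementary convex problems with $m\le4d/(d+2)$, we thus determine the exponent but do not settle whether the logarithm is needed.

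The last result shows that the usual distances cannot detect the accuracy of sparse lattices. For regular problems, the bound in Theorem 2 of Wozabal (2023) is
$$\mathcal E_{FM}=\sum_{t=1}^{T-1}\sum_{n\in\mathcal N_t}q_t(n)\,d^p_{FM}(P_{t,n},\tilde P_{t,n}).$$
Let $\mathcal E_W$ be the Wasserstein distance of order one between the law of $(\boldsymbol\xi_s,\boldsymbol\xi_{s+1})$ and its lattice counterpart. The nested distance is at least $\mathcal E_W$, since it compares whole paths and restricts the admissible couplings.

**Theorem 4.** *Under Assumptions 1 and 2, every lattice satisfies $\min(\mathcal E_{FM},\mathcal E_W)\ge cA^{-1/(2d)}$. If $\kappa<d$, both quantities therefore exceed $\varepsilon$ by a positive power of $1/\varepsilon$ for the lattices of Theorem 3.1.*

*Proof.* Recursion (9) holds for every lattice, and $\Delta_t(n)\le d^p_{FM}(P_{t,n},\tilde P_{t,n})$. Hence $\mathcal E_{FM}$ bounds the error of regular problems in every resource dimension. Lemma 8 with $m=2d$ gives the first bound.

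For the second, the balls of radius $cA^{-1/(2d)}$ around the $A$ points $(n,n')$ cover at most half of $Q\times Q'$. By Assumption 2, a fixed amount of mass has to travel at least that far.

Finally, if $\kappa<d$, the lattices of Theorem 3.1 have $A\le\varepsilon^{-2d+c}$. □

## 5. An Example

Consider the multi-period newsvendor of Wozabal (2023), with sales limited by demand and the stock available for sale capped at one. The price $Z_t>0$ is a geometric random walk, and the demand $Y_t$ is a random walk truncated at zero. Their innovations have a nondegenerate bivariate normal law.

Coupling two copies of the process through common innovations verifies Assumption 1 with $p=2$ and any $r>2$. Assumption 2 holds for $s=2$ and any closed cubes in the open positive quadrant.

Take the available stock as the resource state. With markup $\pi$, spoilage rate $\nu$, and storage size $\bar L$, the profit is
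$$\Pi_t(x,y,(Z,Y))=Z^+\max_{a,l,o\ge0}\big\{(1+\pi)a-o:\ a\le Y^+,\ a+l\le x,\ l\le\bar L,\ y=(1-\nu)l+o\big\},$$
where $a$, $l$, and $o$ are sales, stored goods, and orders. The linear program is always feasible, and its value is bounded, concave, and Lipschitz in $(x,y,Y^+)$. By Lemma 1, a constant multiple of the problem lies in $\mathcal P_{\rm cvx}$ with $d=2$ and $m=1$.

Theorem 3 gives a lattice with $O(\varepsilon^{-2})$ nodes and $O(\varepsilon^{-3}\sqrt{\log(1/\varepsilon)})$ arcs that is $\varepsilon$-accurate for this whole class. The Fortet-Mourier bound requires order $\varepsilon^{-4}$ arcs. With $N$ nodes per stage, an average of order $\sqrt{N\log N}$ successors thus achieves the same order of worst-case accuracy as $N$ successors. Table 1 lists the exponents for other dimensions.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m=8$ | Fortet-Mourier bound |
|---|---|---|---|---|---|---|---|
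| $d=1$ | 5/3 | 2 | 2 | 2 | 2 | 2 | 2 |
| $d=2$ | 3 | 3 | 7/2 | 4 | 4 | 4 | 4 |
| $d=4$ | 16/3 | 16/3 | 11/2 | 6 | 7 | 8 | 8 |

**Table 1** Exponent of $1/\varepsilon$ in the least number of arcs for $\mathcal P_{\rm cvx}$, ignoring logarithms.

## 6. Conclusion

Under Assumptions 1 and 2, we have determined the least numbers of nodes and arcs of a lattice that approximates all regular problems, or all regular convex problems, with a given resource dimension. Both counts are sharp up to constant factors. Up to a logarithm, the average out-degree for convex problems is $\varepsilon^{-\beta}$, where $\beta$ is the median of $2d/(d+2)$, $m/2$, and $d$. Approximating every conditional distribution to accuracy $\varepsilon$ is therefore wasteful whenever $m<2d$.

The results are asymptotic, and our constants can grow exponentially with the dimensions and the horizon. The lower bounds concern whole classes, so a lattice tailored to one problem may be smaller. Natural next steps are to settle the logarithm in Remark 2, to find a deterministic construction, and to test the sparse lattices numerically.
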